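\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}

\title{The price of contiguity in the alignment problem on grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The alignment problem asks for one collection of contiguous spatial
  supports that is close to each of $k$ given collections.  Its known
  heuristics share out the disputed units fairly, but do not guarantee
  contiguity.  Here, we determine when the two are compatible, for
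  grids of $n = N^d$ units with bounded populations, where the
  dimension $d \ge 2$ and the numbers of collections and supports are
  fixed.  If there are 2 supports, or if $d \ge 3$, we find in
  polynomial time a contiguous alignment in which every collection
  keeps a $1/k$ share of its disputed population, up to an additive
  $o(n)$.  We then show that this fails as badly as possible for 3
  supports in 2 dimensions.  With one resident per unit, there are two
  collections which disagree on $D = \Theta(n)$ units such that every
  contiguous alignment is at distance at least $D - O(n^{3/4})$ from
  one of them.  Finally, we give an algorithm for the 2-dimensional
  case whose additive loss is at most proportional to the total
  perimeter of the supports.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study how to reconcile several maps of one region while keeping
every part of the resulting map in one piece.  For example,
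Figures~\ref{fig:eg}a and~\ref{fig:eg}b show two ways to group 16
spatial units into two contiguous supports.  They disagree on two
units, so a fair compromise would let each map decide one of them.
One way of doing this gives Figure~\ref{fig:eg}c, where a unit of
support 2 is cut off.  The other way cuts off a unit of support 1.  On
a large map, one would hope to repair such accidents by changing
comparatively few units.  We determine when this is possible.

\begin{figure}[!ht]
  \[
  \text{(a)}\;
  \begin{array}{|cccc|}\hline
    1&2&2&2\\ 1&\underline{1}&1&2\\ 1&2&\underline{2}&2\\ 1&1&1&1\\ \hline
  \end{array}
  \qquad \text{(b)}\;
  \begin{array}{|cccc|}\hline
    1&2&2&2\\ 1&\underline{2}&1&2\\ 1&2&\underline{1}&2\\ 1&1&1&1\\ \hline
  \end{array}
  \qquad \text{(c)}\;
  \begin{array}{|cccc|}\hline
    1&2&2&2\\ 1&\underline{1}&1&2\\ 1&2&\underline{1}&2\\ 1&1&1&1\\ \hline
  \end{array}
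  \]
  \caption{Two collections (a) and (b), which disagree on the
    underlined units, and an even trade (c) which is not contiguous.}
  \label{fig:eg}
\end{figure}

Throughout, the set $U$ of \emph{units} is a $d$-dimensional grid with
$N$ units on each side, and $n = N^d$.  Two units are adjacent if they
differ by 1 in one coordinate and agree in the others.  A
\emph{collection} is a partition of $U$ into connected sets, called
\emph{supports}.  An input collection $\cC$ comes with a population
$p_\cC(u)$ for each unit $u$.  To compare $\cC$ with a collection
$\cA$, we match some supports of $\cC$ one-to-one with supports of
$\cA$.  A unit is \emph{swapped} if its two supports are not matched
to each other.  The distance $d_w(\cC,\cA)$ is the least total
population $p_\cC$ of the swapped units, over all such matchings.
McDaniel, Mikler, Tiwari and Patterson~\cite{mcdaniel} introduced the
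following problem in order to consolidate disease maps drawn for
different age strata.

\begin{problem}[The Alignment Problem, on a grid]~

  \textbf{Input}: Collections $\cC_1, \dots, \cC_k$ over $U$, each with
  at most $m$ supports, and populations $p_i = p_{\cC_i} : U \to
  \{0,\dots,P\}$.

  \textbf{Output}: A collection $\cA$, called an \emph{alignment},
  which minimizes $\max_i d_w(\cC_i,\cA)$.  It may have any number of
  supports.
  \label{prob:alignment}
\end{problem}

The heuristics of~\cite{mcdaniel} first match up the supports of all
collections.  We record such a matching by writing each $\cC_i$ as a
\emph{contiguous coloring}: a map from $U$ to a set of $m$ colors in
which each color class is connected or empty.  The set $U'$ of
\emph{disputed} units consists of those on which the $k$ colorings do
not all agree.  The heuristics then share out $U'$.  If contiguity is
ignored, each collection can be guaranteed $2/3$ of its maximin share
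of $U'$~\cite[Section~4.2]{mcdaniel}.  Maintaining contiguity is left
there as future work, and is expected to weaken the bounds only
mildly.  Since the maximin share of $\cC_i$ is at most $p_i(U')/k$, we
measure an alignment against this larger amount.

\begin{definition}[Loss]
  An alignment $\cA$ has \emph{loss} at most $E$ if
  \[ d_w(\cC_i,\cA) \le \Big(1 - \frac1k\Big)\, p_i(U') + P \cdot E
  \qquad \text{for every } i. \]
\end{definition}

Our algorithms work for any matching of the supports.  In the special
case of two collections $\cS,\cT$ with the same populations, a maximum
weight matching makes the population of $U'$ equal to $D =
d_w(\cS,\cT)$.  The optimum of Problem~\ref{prob:alignment} is then at
least $D/2$, by the triangle inequality, so an alignment of loss $E$
is within $P \cdot E$ of optimal.  The optimum is also at most $D$,
since we may take $\cA = \cS$.

Dobbs et al.~\cite{dobbs} use integer programming to search for such
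midpoints between two district plans.  Akitaya et al.~\cite{akitaya}
reconnect polygonal districts with corridors of negligible area, which
are not available when units are indivisible.  A contrast between two
and three colors also appears for noncrossing tours.  Arora's patching
lemma~\cite{arora} extends to two tours~\cite{dross}, and is believed
to fail for three~\cite{baligacs}.  Those works measure length, and
allow curves to be arbitrarily close together.

In Section~\ref{sec:tractability}, we obtain loss $O(k\sqrt n)$ for
$d = m = 2$, and loss $O(n/N^{1/3})$ for fixed $d \ge 3$, $k$ and $m$.
In Section~\ref{sec:impossibility}, we prove our main result: for
$d=2$, $m=3$ and unit populations, the optimum for a pair of
collections can be $(1-o(1))D$ with $D = \Theta(n)$.  Hence no
procedure, however slow, can maintain contiguity and guarantee a
positive fraction of the maximin share, even up to an additive $o(n)$.
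In Section~\ref{sec:perimeter}, we bound the loss in 2 dimensions in
terms of $k$, $m$ and the perimeter of the supports.
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Tractability results}
\label{sec:tractability}

Our algorithms give each collection one slab of the grid, and then
repair the supports.  A \emph{slab} is the set of units whose first
coordinate lies in a given, possibly empty, interval.  We write
$\delta(\cX,\cA)$ for the number of units on which two colorings
differ.

\begin{lemma}
  In polynomial time, we can partition $U$ into slabs $V_1,\dots,V_k$
  with the following property.  If $\cX$ is the coloring that equals
  $\cC_i$ on $V_i$ for each $i$, then every contiguous coloring $\cA$
  has loss at most $N^{d-1} + \delta(\cX,\cA)$.
  \label{lem:slabs}
\end{lemma}

\begin{proof}
  Number the layers perpendicular to the first axis from 1 to $N$.
  For each $i$, spread the disputed population $p_i$ of layer $t$
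  uniformly over $[t-1,t]$.  Apply the moving knife of Dubins and
  Spanier~\cite{dubins}: repeatedly cut off the shortest initial
  interval worth $p_i(U')/k$ to some remaining $i$, give it to that
  $i$, and give the last collection all that is left.  Each $i$
  receives at least $p_i(U')/k$.  Rounding the cuts to the nearest
  integers removes at most half a layer from each end of an interval,
  so $p_i(U' \cap V_i) \ge p_i(U')/k - PN^{d-1}$.  The coloring $\cX$
  differs from $\cC_i$ only on $U' \setminus V_i$.  Matching the
  supports of $\cC_i$ and $\cA$ by color gives the claim.
\end{proof}

We call $\cX$ the \emph{slab coloring}.  We will also use the fact
that a nonempty partial coloring with connected classes extends to a
contiguous coloring: repeatedly give an uncolored unit the color of a
colored neighbor.

\subsection{Two supports in 2 dimensions}

With two colors, a redundant connection of one color can be traded for
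a missing connection of the other.  This form of planar duality is
also used in~\cite{goethem,akitaya}.

\begin{theorem}
  If $d = m = 2$, then an alignment with at most 2 supports and loss
  $O(kN)$ can be found in polynomial time.
  \label{thm:two}
\end{theorem}

\begin{proof}
  Call the colors red and blue, and assume $N \ge 9$.  Mark the first
  and last column of each slab, and one column meeting each support of
  each $\cC_i$.  The units at distance at least 3 from all marked
  columns, and from the top and bottom rows, form rectangles.  These
  cover all but $O(kN)$ units, and we keep $\cX$ on them.

  Consider one rectangle $R$.  On $R$, the coloring $\cX$ equals some
  $\cC_i$, and no support of $\cC_i$ lies inside $R$.  Hence each
  component of a color within $R$ reaches the boundary of $R$.  Also,
  no $2 \times 2$ square of $R$ is colored like a checkerboard.
  Otherwise, a red path of $\cC_i$ between its red units, closed up by
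  the diagonal, would separate its blue units.

  Surround $R$ by two cycles of units.  Each unit of the \emph{inner}
  cycle copies the color of the nearest unit of $R$, and the
  \emph{outer} cycle is red.  Each maximal red run of the inner cycle
  is adjacent to exactly one red component of $R$.  Keep one run for
  each red component, and turn the other runs blue.  Red is now
  connected within the enlarged rectangle.  There is still no
  checkerboard square, because adjacent inner units of different colors
  both have their copied colors.

  We claim that blue is connected as well.  Each blue component reaches
  the inner cycle, so it suffices to join the blue units at the two
  ends of each kept run $J$.  Let $K$ be the red component of $R$
  adjacent to $J$, and let $F$ be the set of edges from $K \cup J$ to
  blue units.  Consider the $2 \times 2$ squares contained in $R$ and
  its inner cycle.  As none is a checkerboard, each contains either no
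  edge of $F$, or two edges of $F$ whose blue ends are connected in
  blue.  Every edge of $F$ lies in two of these squares, except for the
  two edges at the ends of $J$, which lie in one each.  Moving from
  square to square therefore leads from one end of $J$ to the other,
  which proves the claim.

  Color all units outside the enlarged rectangles blue.  For each
  rectangle with a blue inner unit, open a \emph{gate} by turning one
  outer neighbor of that unit blue.  This leaves red connected within
  the enlarged rectangle.  Finally, join the outer cycles of
  consecutive rectangles by a horizontal red segment, in a row that
  meets both rectangles and avoids their gates.  The blue units outside
  the enlarged rectangles remain connected through the border of the
  grid, and each gate is adjacent to one of them.  The coloring is
  therefore contiguous, and Lemma~\ref{lem:slabs} applies.
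\end{proof}

\subsection{Three or more dimensions}

\begin{theorem}
  For fixed $d \ge 3$, $k$ and $m$, an alignment with at most $m$
  supports and loss $O(N^{d-1/3})$ can be found in polynomial time.
  \label{thm:high}
\end{theorem}

\begin{proof}
  Identify the colors with residues modulo $m$, and assume $N$ is
  large.  Let $r = \lceil N^{1/3} \rceil$, $\ell = mr^2$ and $w =
  m^2r$.  Starting at a corner of $U$, fill as large a cube as possible
  with \emph{tiles} of side $\ell + 2w + 2m$.  Each tile has a central
  \emph{core} of side $\ell$.  On each face of the core stands a
  \emph{pad}, which is a box of thickness $w$ with that face as its
  base.

  The parts of the tiles outside the cores and pads form a union of
  aligned cubes of side $m$.  These are connected through their faces,
  since each can be moved outward to the outer shell of its tile.
  There, give color $a$ to every unit with at least $d-1$ coordinates
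  congruent to $a$.  No unit receives two colors, since $d \ge 3$.  In
  each small cube, color $a$ forms $d$ segments through one unit, and
  these continue into the neighboring cubes.  So each color forms a
  connected \emph{network}.

  Leave a core uncolored if it meets two slabs or contains a whole
  support of some $\cC_i$.  Copy $\cX$ onto every other core.  Each
  component of a color within such a core reaches a face of the core.
  Choose one such face, and one unit of the component on it, as its
  \emph{terminal}.  Weight the terminal by the size of the component.
  We now connect most terminals of each face to the networks.

  Let $z$ be one of the coordinates along the face.  A \emph{slice} is
  a subset of the face with constant $z$.  Divide the slices into
  groups of $m$ consecutive ones.  Declare every $r$-th group
  \emph{free}, choosing the offset so that the free slices hold at most
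  a $1/r$ fraction of the weight on this face.  Among the $\ell^{d-2}
  \ge r$ lines of the face parallel to the $z$-axis, also choose a
  \emph{spine} holding at most a $1/r$ fraction.  Uncolor the
  components whose terminals lie in a free slice or on the spine.

  Let $\rho(z) \le mr$ be the distance from slice $z$ to the nearest
  free slice.  Number the layers of the pad $1,\dots,w$, moving away
  from the core, and view each as a copy of the face.  Extend each
  remaining terminal in slice $z$ by a straight \emph{wire} of its
  color through the first $m\rho(z)$ layers.  In layer $s$, the spine
  and the slices with $m\rho(z) < s$ form a connected \emph{comb},
  which avoids all wires.  Color the comb by the coordinate of its
  layer, modulo $m$.

  A wire in slice $z$ runs beside a slice $z'$ with $\rho(z') =
  \rho(z)-1$.  It therefore touches the combs in its last $m$ layers,
  and one of these has its color.  A comb of color $a$ contains a whole
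  free slice with $z \equiv a$.  Choose a coordinate $y \ne z$ along
  the face, and a unit of this slice at the end of the range of $y$,
  with all other coordinates congruent to $a$.  Its neighbor outside
  the pad in direction $y$ belongs to the network of color $a$.  Hence
  every color is connected, and we extend to a contiguous coloring
  $\cA$.

  There are $O(nw/\ell + n\ell/N)$ units outside the cores,
  $O(k\ell N^{d-1} + km\ell^d)$ units in the uncolored cores, and at
  most $2n/r$ units in the uncolored components.  Thus
  $\delta(\cX,\cA) = O(N^{d-1/3})$, and Lemma~\ref{lem:slabs} applies.
\end{proof}

\section{Impossibility results}
\label{sec:impossibility}

In this section, $d=2$ and every unit has population 1 in every
collection.  We show that with three supports it can be essentially
optimal to adopt one of the two inputs unchanged.

\begin{theorem}
  There are constants $c, c' > 0$ with the following property.  For all
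  sufficiently large $N$, the $N \times N$ grid has two collections
  $\cS,\cT$ of 3 supports each such that, with unit populations, $D =
  d_w(\cS,\cT) \ge cn$, and every alignment $\cA$, with any number of
  supports, satisfies
  \[ \max\{d_w(\cS,\cA), d_w(\cT,\cA)\} \ge D - c' n^{3/4}. \]
  \label{thm:main}
\end{theorem}

The idea is to read the three colors as heights modulo 3, a classical
device for proper 3-colorings of the grid (see~\cite{lieb}).  The
collection $\cS$ describes two plateaus separated by a valley, and
$\cT$ adds a ridge across the valley.  A compromise would build the
ridge to about half of its height.  We show that contiguity forbids a
ridge of intermediate height, unless the slopes of the plateaus are
rebuilt at a greater cost.

\subsection{The construction}

Let $L = \lfloor (N-1)/2 \rfloor$ and $H = \lfloor L/700 \rfloor$.
Index the units as $(x,y)$, where $-L \le x \le N-1-L$ and $0 \le y
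\le N-1$.  Define
\[ g(x,y) = \max\Big\{0,\ \min\Big\{H,\ |x|,\ L-|x|,\ y,\
\Big\lfloor \frac{L-y}{3} \Big\rfloor \Big\}\Big\}. \]
For $1 \le j \le H$, the units with $g \ge j$ form the two rectangles
given by $j \le |x| \le L-j$ and $j \le y \le L-3j$.  Hence the level
$g=0$ is connected, and the level $g=H$ consists of two solid
rectangles.  Every level in between consists of two closed bands, each
of width 3 along its top side and width 1 along its other sides.

On the \emph{diamond} $|x| + |y-3H| \le H$ we have $g = |x|$.  Define
$g' = H - |y-3H|$ on the diamond, and $g' = g$ elsewhere (see
Figure~\ref{fig:diamond}).  This joins the two bands of each
intermediate level into a single closed band.  It also joins the two
rectangles of level $H$, and leaves level 0 connected.

\begin{figure}[!ht]
  \[
  \text{(a)}\;
  \begin{array}{|ccccccc|}\hline
    3&2&1&0&1&2&3\\ 3&2&1&0&1&2&3\\ 3&2&1&0&1&2&3\\ 3&2&1&0&1&2&3\\
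    3&2&1&0&1&2&3\\ 3&2&1&0&1&2&3\\ 3&2&1&0&1&2&3\\ \hline
  \end{array}
  \qquad \text{(b)}\;
  \begin{array}{|ccccccc|}\hline
    3&2&1&0&1&2&3\\ 3&2&1&1&1&2&3\\ 3&2&2&2&2&2&3\\ 3&3&3&3&3&3&3\\
    3&2&2&2&2&2&3\\ 3&2&1&1&1&2&3\\ 3&2&1&0&1&2&3\\ \hline
  \end{array}
  \]
  \caption{The functions (a) $g$ and (b) $g'$ around the diamond, for
    $H=3$.}
  \label{fig:diamond}
\end{figure}

The colors are the residues modulo 3.  We define $\cS$ and $\cT$ as
follows.
\begin{itemize}
\item $\cS$ equals $g$ modulo 3, except that for $1 \le j \le H$, the
  units $(x,j)$ with $j-2 \le |x| \le j-1$ have color $j$.
\item $\cT$ equals $g'$ modulo 3, except that for $3 \le j \le H$, the
  units $(j-2,j)$ and $(j-1,j)$ have color $j$.
\end{itemize}
The exceptions turn the nested bands into spirals.  They remove at
most two consecutive units from any band, and from level 0 they remove
only $(0,1)$ and $(0,2)$, in $\cS$.  So the bands and level 0 stay
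connected.  For $j \ge 3$, the exceptions link the unit $(j,j)$ of
level $j$ to the unit $(j-3,j)$ of level $j-3$.  Hence $\cT$ is
contiguous.  In $\cS$, these links are made on both sides of the
column $x=0$, and the exceptions for $j=1,2$ join the two bands of
level $j$.  Hence $\cS$ is contiguous too.

There are $4i$ units at $\ell_1$-distance $i \ge 1$ from the center of
the diamond, and $g'-g = H-i$ on them if $i \le H$.  Therefore
\begin{equation}
  D := \delta(\cS,\cT) = \tfrac43 H^2 + O(H) = \Theta(n).
  \label{eq:D}
\end{equation}
The next lemma shows that neither extra supports nor other matchings
can help.

\begin{lemma}
  If an alignment $\cA$ has $d_w(\cS,\cA) \le D$ and $d_w(\cT,\cA) \le
  D$, then some contiguous 3-coloring $\cA'$ has $\delta(\cS,\cA') \le
  d_w(\cS,\cA)$ and $\delta(\cT,\cA') \le d_w(\cT,\cA)$.  In
  particular, $d_w(\cS,\cT) = D$.
  \label{lem:three}
\end{lemma}

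\begin{proof}
  For $1 \le j < H$, the columns $|x| = L-j$ contain at least $L$ units
  where $\cS$ and $\cT$ both have color $j$.  So for each color $a$,
  at least $(H/3-1)L > 2D$ units have color $a$ in both.  Fix optimal
  matchings of $\cS$ and of $\cT$ with $\cA$.  One of these units is
  swapped in neither matching, so the two supports of color $a$ are
  matched with the same support of $\cA$.  Give that support color $a$,
  and extend this partial coloring to obtain $\cA'$.  For the last
  statement, take $\cA = \cT$, which forces $\cA' = \cT$.
\end{proof}

For $1 \le j < H$, let the \emph{rings} $R_j^+$ and $R_j^-$ be the
boundary cycles of the two rectangles
\[ j \le \pm x \le L-j, \qquad j \le y \le L-3j-1. \]
They lie in level $j$ of $g$, and follow the middle row of its wide
top sides.  Let $R_j$ be the cycle obtained from $R_j^+ \cup R_j^-$ by
deleting the units $(\pm j,y)$ with $|y-3H| < H-j$, and adding the
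units $(x, 3H \pm (H-j))$ with $|x|<j$.  It lies in level $j$ of $g'$.
With at most two exceptions per cycle, $\cS$ has color $j$ on
$R_j^\pm$, and $\cT$ has color $j$ on $R_j$.

\subsection{The heights of a contiguous coloring}

From now on, fix a contiguous 3-coloring $\cA$.  Let $G$ be the plane
graph obtained from the grid by adding every diagonal from $(x,y)$ to
$(x+1,y+1)$.  For the rest of this section, paths and connectivity
refer to $G$.  For an edge $uv$, let $\omega(u,v) \in \{-1,0,1\}$ be
congruent to $\cA(v) - \cA(u)$ modulo 3.

Call a face of $G$, possibly the outer face, \emph{singular} if all
three colors occur on it.  There are at most two singular faces.
Indeed, given three, we could put a new vertex in each and contract
the three color classes, obtaining a planar $K_{3,3}$.  The sum of
$\omega$ around a face is 0 if the face is not singular, and is $\pm3$
for a singular triangle.

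Let $h(u)$ be the sum of $\omega$ along the path that starts at the
lower left corner, follows the bottom row, and then goes up the column
of $u$.  The quantity $h(v) - h(u) - \omega(u,v)$ vanishes on vertical
edges.  For an edge between two consecutive columns it is, up to sign,
the sum of $\omega$ around all triangles below that edge and between
these columns.  If two consecutive columns have a singular triangle
between them, call the set of edges between them a \emph{seam}.  There
are at most two seams, and a path $W$ from $u$ to $v$ with $t$ seam
edges satisfies
\begin{equation}
  |h(v) - h(u) - \omega(W)| \le 6t,
  \label{eq:seam}
\end{equation}
where $\omega(W)$ is the sum of $\omega$ along $W$.  In particular,
$h$ changes by at most 7 along an edge.

The following lemma is where contiguity restricts the landscape.
Among any three regions attached to a common connected set, one
contains neither a peak nor a pit.

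\begin{lemma}
  Let $Y$ be a connected set of units.  Among any three components of
  $G - Y$ there is one, $\Omega$, with the following properties.
  \begin{enumerate}
  \item[(a)] Some $\varphi : \Omega \to \mathbb{Z}$ satisfies
    $\varphi(v) - \varphi(u) = \omega(u,v)$ on every edge within
    $\Omega$.
  \item[(b)] If $\partial\Omega$ is the set of units of $\Omega$
    adjacent to $Y$, then every value of $\varphi$ lies between
    $\min_{\partial\Omega} \varphi - 2$ and $\max_{\partial\Omega}
    \varphi + 2$.
  \end{enumerate}
  \label{lem:tripod}
\end{lemma}

\begin{proof}
  Since there are at most two singular faces, we can choose $\Omega$ so
  that no singular face has all of its vertices in $\Omega$.  The set
  $U \setminus \Omega$ is connected, so it lies on one side of any
  cycle in $\Omega$.  The faces on the other side have all of their
  vertices in $\Omega$, and so none of them is singular.  Hence
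  $\omega$ sums to 0 around the cycle, which proves~(a).  Note that
  $\varphi - \cA$ is constant modulo 3.

  Suppose that $\varphi(u) \ge \max_{\partial\Omega} \varphi + 3$.  A
  path within $\Omega$ from $u$ to $\partial\Omega$ contains a unit $v$
  with $\varphi(v) = \varphi(u) - 3$.  Then $u$ and $v$ have the same
  color, so a path of that color joins them.  Starting from $u$, the
  function $\varphi$ is constant on this path for as long as it stays
  in $\Omega$.  The path thus never reaches $\partial\Omega$, and never
  leaves $\Omega$.  This gives $\varphi(v) = \varphi(u)$, a
  contradiction.  The lower bound is symmetric.
\end{proof}

\subsection{No ridge has intermediate height}

Call a unit an \emph{error} if it has $y \ge L/2$, lies on no ring,
and its color in $\cA$ differs from $g$ modulo 3.  Let $e$ be the
number of errors.  At an error, $\cA$ differs from both $\cS$ and
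$\cT$, and no error lies on any cycle $R_j$.  Set
\[ b = \big\lceil 7e/L + 10\sqrt N \big\rceil. \]

By averaging, there are columns $x^+$ and $x^-$, with $L/4 \le \pm
x^\pm \le 3L/4$, that contain at most $3e/L$ errors each.  There is
also a row $y^* \in [L,2L]$ with at most $e/L$ errors.  Let $q^\pm =
(x^\pm, \lceil L/2 \rceil)$ and $q^0 = (0,y^*)$.  Let $I$ be the path
that goes up from $q^-$ to row $y^*$, across through $q^0$, and down
to $q^+$.  It contains at most $b$ errors, and meets each ring once.
Along $I$, the function $g$ falls monotonically from $H$ to 0, and
then rises monotonically to $H$.

Add a constant to $h$ so that $h(q^0) = 0$.  We claim that
\begin{equation}
  |h - g| \le 5b \quad \text{on } I.
  \label{eq:test}
\end{equation}
To see this, group the edges of $I$ into \emph{steps}.  The two edges
at a ring unit form one step, and every other edge is a step by
itself.  If neither end of a step is an error, then the sum of
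$\omega$ over the step equals the change in $g$.  This is clear for a
single edge.  For a step of two edges, both ends lie in the same
level, so the two values of $\omega$ cancel whatever the color of the
ring unit.  At most $2b$ steps have an error at an end, and on each of
these the sum differs from the change in $g$ by at most 2.  Stopping
at a ring unit adds at most 1, and $I$ has at most two seam edges.
Equation~\ref{eq:seam} now gives $|h-g| \le 4b + 13 \le 5b$.

Define the height of the best crossing between the two plateaus as
\[ \sigma = \max_W\ \min_{u \in W} h(u), \]
where $W$ ranges over all paths from $q^-$ to $q^+$.

\begin{lemma}
  Either $\sigma \le 30b$ or $\sigma \ge H - 30b$.
  \label{lem:gap}
\end{lemma}

\begin{proof}
  Suppose that $30b < \sigma < H-30b$, so that $b < H/60$.  Cut the
  rows, and also the columns, into $\lceil N/b \rceil$ intervals of
  length at most $b$.  This divides $U$ into \emph{blocks}.  By
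  Equation~\ref{eq:seam}, $h$ varies by at most $2b+12 \le 3b$ on a
  block.

  Define a function $f$ that is constant on each block, as follows.  If
  the block meets $I$, take the minimum of $g$ on the intersection.
  Otherwise take any value of $h$ on the block.  By
  Equation~\ref{eq:test}, $|f-h| \le 8b$ everywhere.  So $f$ changes by
  at most $17b$ along an edge.  Each block meets $I$ in at most one
  subpath, so $f$ falls monotonically along $I$ to $f(q^0)=0$, and then
  rises monotonically.

  Call a unit \emph{low} if $f < \sigma-10b$, \emph{high} if $f >
  \sigma+10b$, and \emph{middle} otherwise.  No low unit is adjacent to
  a high unit.  A \emph{zone} is a component of one of these three
  sets.  Every zone is a union of blocks.

  The adjacency graph of the zones is a tree, a discrete version of the
  contour tree of a terrain.  Indeed, a triangle of $G$ meets at most
  two zones, so it has an even number of edges between any two given
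  zones.  The same holds for every cycle of $G$, which is a sum of
  triangles modulo 2.  A cycle of zones, however, would give a cycle of
  $G$ with exactly one edge between two consecutive zones.

  The units $q^\pm$ are high, since $f(q^\pm) \ge H-13b$, and $q^0$ is
  low.  So $I$ passes in order through zones $Z^-, Y^-, Z^0, Y^+, Z^+$
  that are high, middle, low, middle and high.  If $Y^- \ne Y^+$, then
  this sequence is a path in the tree, and every path from $q^-$ to
  $q^+$ meets $Z^0$.  But a path attaining $\sigma$ has $f \ge
  \sigma-8b$ throughout, so it has no low unit.  Hence $Y^- = Y^+$, and
  we call this zone $Y$.  Also $Z^- \ne Z^+$, by the definition of
  $\sigma$, since $h > \sigma$ on high units.  Thus $Z^-, Z^0, Z^+$ are
  distinct neighbors of $Y$ in the tree, and $q^-, q^0, q^+$ lie in
  three different components of $G-Y$.

  Let $\Omega$ and $\varphi$ be given by Lemma~\ref{lem:tripod} for
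  these components.  Since $\Omega$ is a connected union of blocks, any
  two of its units are joined within $\Omega$ by a path that visits
  each block at most once, using at most one horizontal and one
  vertical segment inside it.  A seam touches at most $2\lceil N/b
  \rceil \le 4N/b$ blocks, and at most two edges of the path in this
  seam start in any one block.  So the path has at most $16N/b$ seam
  edges.  By Equation~\ref{eq:seam}, $\varphi - h$ varies on $\Omega$
  by at most $96N/b \le b$.

  On $Y$ we have $|h-\sigma| \le 18b$, so $|h - \sigma| \le 19b$ on
  $\partial\Omega$.  On the other hand, $h(q^\pm) \ge H - 5b >
  \sigma+25b$, and $h(q^0) < \sigma-30b$.  At whichever of these three
  units lies in $\Omega$, the value of $\varphi$ is therefore more than
  $5b$ above $\max_{\partial\Omega}\varphi$, or more than $5b$ below
  $\min_{\partial\Omega}\varphi$.  This contradicts
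  Lemma~\ref{lem:tripod}(b).
\end{proof}

\subsection{Counting the swaps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Lemma~\ref{lem:three}, it suffices to show that the contiguous
  3-coloring $\cA$ differs from $\cS$ or from $\cT$ on at least $D -
  O(N^{3/2})$ units.

  Consider an arc of $R_j^+$, $R_j^-$ or $R_j$, and suppose that the
  values of $h$ at its ends differ by at least $t$.  The arc has at
  most four seam edges.  By Equation~\ref{eq:seam}, the partial sums of
  $\omega$ along it take at least $t-25$ consecutive integer values at
  its interior units.  A partial sum modulo 3 determines the color.
  Hence
  \begin{equation}
    \text{at least } \tfrac23 (t-b) \text{ interior units of the arc do
      not have color } j \text{ in } \cA.
    \label{eq:arc}
  \end{equation}
  We now take the two cases of Lemma~\ref{lem:gap} in turn.

  Suppose that $\sigma \ge H-30b$, and let $1 \le j < H-36b$.  Each
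  ring $R_j^\pm$ has a unit on $I$, where $h \le j+5b$.  The ring
  separates $q^-$ from $q^+$, so it also has a unit where $h \ge
  \sigma$.  These two units cut it into two arcs.  For each $j$ we thus
  have four arcs to which Equation~\ref{eq:arc} applies, with $t =
  (H-j) - 35b$.  In this case we compare $\cA$ with $\cS$.

  Suppose instead that $\sigma \le 30b$, and let $36b < j < H$.  The
  path $I$ meets $R_j$ in two units, which cut $R_j$ into two halves.
  On the parts of $I$ from these units to $q^-$ and $q^+$, we have $h
  \ge j-5b > \sigma$.  Either half of $R_j$ completes these parts to a
  path from $q^-$ to $q^+$, so each half has a unit where $h \le
  \sigma$.  This cuts $R_j$ into four arcs to which
  Equation~\ref{eq:arc} applies, with $t = j-35b$.  In this case we
  compare $\cA$ with $\cT$.

  In both cases, the arcs have disjoint interiors and contain no
  errors.  The chosen collection has color $j$ on the arcs of level
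  $j$, with at most $4H$ exceptions in all.  Adding the errors, we
  obtain
  \[ \max\{\delta(\cS,\cA), \delta(\cT,\cA)\}
  \ \ge\ e + \frac83 \sum_{i=1}^{H-1} (i - 36b) - 4H
  \ \ge\ e + \frac43 H^2 - 100\,bH. \]
  Since $700H \le L$, the definition of $b$ gives $100\,bH \le e +
  O(H\sqrt N)$.  By Equation~\ref{eq:D}, the maximum is therefore at
  least $D - O(N^{3/2}) = D - O(n^{3/4})$.
\end{proof}

For this pair, the bounds of~\cite[Section~4.1]{mcdaniel} are
$\frac7{12}D + O(1)$ without contiguity, and $\frac34 D + O(1)$ for
the suggested contiguous variant.  The maximin bound
of~\cite[Section~4.2]{mcdaniel} is $\frac23 D + O(1)$.  For large $N$,
no contiguous alignment meets any of these.  Combining
Theorems~\ref{thm:two}, \ref{thm:high} and~\ref{thm:main} gives the
following dichotomy.

\begin{corollary}
  Fix $d \ge 2$ and $m \ge 2$.  Consider pairs of collections with at
  most $m$ supports on the $d$-dimensional grid, with unit populations,
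  and let $D$ be the distance between them.
  \begin{enumerate}
  \item[(a)] If $m=2$ or $d \ge 3$, then the optimum of
    Problem~\ref{prob:alignment} is $D/2 + o(n)$ for every pair, and an
    alignment within $o(n)$ of the optimum can be found in polynomial
    time.
  \item[(b)] If $d=2$ and $m \ge 3$, then there are pairs with $D =
    \Theta(n)$ whose optimum is $D - o(n)$.
  \end{enumerate}
\end{corollary}

\section{A guarantee for the 2-dimensional case}
\label{sec:perimeter}

The supports of Section~\ref{sec:impossibility} are long, thin
spirals.  In this section, we show that for fixed $k$ and $m$, a
linear loss is unavoidable only if the perimeter is also linear.  Let
$B$ be the number of adjacent pairs of units lying in different
supports, summed over the $k$ collections.  We route all $m$ colors in
nested layers along the boundaries of the supports.  Nested parallel
curves are used in a similar way for noncrossing
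tours~\cite{baligacs,bauer}.

\begin{theorem}
  If $d=2$, then for any $k$ and $m$, an alignment with at most $m$
  supports and loss $O(mB + km^2N)$ can be found in polynomial time.
  \label{thm:perimeter}
\end{theorem}

\begin{proof}
  We may assume that $m \ge 2$ and $N \ge 10m$, since otherwise $\cC_1$
  itself satisfies the bound.  View the units as integer points of the
  plane, each at the center of a unit square.  The boundaries of the
  supports of one $\cC_i$, including the outline of the region, form a
  plane graph with minimum degree at least 2 and at most $m$ bounded
  faces.  This graph therefore has at most $m$ components.  For every
  $i$, join each component to the outline by a horizontal segment at a
  half-integer height.  Add the lines between the slabs.  The union is
  a connected set $\Sigma$ of length $\Lambda = O(B+kmN)$, which passes
  between any two adjacent units of different colors in $\cX$.

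  Let $w=2m$.  Take a square made of closed $w \times w$ blocks with
  integer corners, whose sides are between $m$ and $3m$ from the
  corresponding outermost rows and columns.  Call a block \emph{busy}
  if it meets $\Sigma$ or the boundary of this square.  The set
  $\Sigma$ is connected, reaches the outline, and avoids the corners of
  blocks.  So the busy blocks are connected through their sides.  There
  are $O(\Lambda/w)$ of them, since $\Lambda \ge N$, and a walk
  covering $\Sigma$ twice can be cut into pieces of length at most $w$,
  each meeting $O(1)$ blocks.  A \emph{hole} is a maximal set of the
  other blocks that is connected through sides.  The coloring $\cX$ is
  constant on each hole.

  The sides of the busy blocks form a connected plane graph $\Gamma$,
  whose faces are the busy blocks, the holes and the outer face.  Take
  a spanning tree of its dual in which the holes and the outer face are
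  leaves.  The edges of $\Gamma$ that this tree does not cross form a
  spanning tree $\tau$ of $\Gamma$.  For $1 \le a < m$, let $\Gamma_a$
  be the union of $\tau$ and the closed holes of colors $1,\dots,a$.
  This set is connected.  Its complement in the plane is connected too,
  because deleting leaves does not disconnect the dual tree.

  For $1 \le a < m$, let $K_a$ be the set of units within
  $\ell_\infty$-distance $a-1$ of $\Gamma_a$, and let $K_m = U$.  These
  sets are connected and increasing.  Let $\cA(u)$ be the least $a$
  with $u \in K_a$.  Color 1 is connected, so consider a color $a \ge
  2$.  Since $0 < a-1 < w/2$, the points within distance $a-1$ of
  $\Gamma_{a-1}$ form a regular neighborhood of it.  This neighborhood
  is a disk, because $\Gamma_{a-1}$ and its complement are connected.
  Its boundary is a cycle of the grid, and this cycle lies in $K_a
  \setminus K_{a-1}$.  Every unit of color $a$ has a path within $K_a$
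  to $K_{a-1}$, and this path meets the cycle before it enters
  $K_{a-1}$.  Hence $\cA$ is contiguous.

  A unit in a hole of color $a$ receives color $a$ if it is at distance
  at least $m$ from all busy blocks.  Therefore $\delta(\cX,\cA) =
  O(w^2 \cdot \Lambda/w + mN) = O(m\Lambda)$, and Lemma~\ref{lem:slabs}
  applies.
\end{proof}

The term $mB$ cannot be replaced by $o(B)$, even for $k=2$ and $m=3$.
Indeed, the pair of Theorem~\ref{thm:main} has $B \le 4n$, and every
alignment of it has loss $\Omega(n)$.

When there are many small supports, a simpler bound holds in any
dimension.  Suppose that every support spans at most $r$ consecutive
layers, and let $\cA$ consist of the components of the color classes
of $\cX$.  A support $s$ of $\cC_i$ at distance more than $r$ from
every cut lies in a single slab $V_j$.  If the support of $\cC_j$ with
the same color meets $s$, then it lies in $V_j$ too.  It is thus
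contained in one support of $\cA$, with which we match $s$.  The
remaining supports of $\cC_i$ cover $O(krN^{d-1})$ units.  So $\cA$
has loss $O(krN^{d-1})$, although it may have more than $m$ supports.

\section{Conclusion}
\label{sec:conclusion}

On grids with bounded populations, and for fixed $d \ge 2$, $k$ and
$m$, a fair trade can be made contiguous at a lower-order cost if
there are two supports, if there are at least three dimensions, or if
the total perimeter is $o(n)$.  With three supports in the plane,
contiguity can rule out essentially all compromise, even when every
unit has the same population.

The constant $c$ in Theorem~\ref{thm:main} is small, and the theorem
applies only to very large grids.  It remains open how large $c$ can
be, what the best error exponents are in Theorems~\ref{thm:high}
and~\ref{thm:main}, and how the loss grows with $m$.  Our algorithms
guarantee a proportional share up to the stated loss.  We have shown
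this to be near the optimum only for two collections with the same
populations.

\end{document}
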